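# List Size and Hardness of Low-Rank and Sparse Structure Pursuit beyond Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider writing a real matrix exactly as a $\mu$-incoherent matrix of rank at most $r$ plus a matrix with at most an $\alpha$ fraction of nonzeros in each row and column. Worst-case recovery guarantees require the *load* $\alpha\mu^2r$ to be small, and uniqueness fails at load $1/4$. We show that there is a second sharp threshold at $1/2$. At every fixed load below $1/2$, a matrix has at most $(2r)^{O(r)}$ decompositions, whatever its dimensions and whatever $\mu$. There can be $4^r$ decompositions at load $1/4$, and exponentially many in the dimension at load $1/2$. Finding a decomposition is NP-hard at every fixed load above $1/4$. Unless $\mathrm{NP}=\mathrm{RP}$, it remains intractable when the decomposition is unique and well conditioned and an exponentially accurate initialization is given. At fixed load below $1/2$, a randomized algorithm lists all decompositions of a rational matrix in time $\exp(\widetilde O(\mu^2r))$ times a polynomial. For bounded $\mu$, this exponent is optimal up to logarithms under the randomized exponential time hypothesis. At load $1/2$, the problem is NP-hard already for $r=\mu=1$.

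## 1 Introduction

Multi-task learning and robust principal component analysis (RPCA) both lead to the model
$$Y=X(L^*+S^*),\tag{1.1}$$
where $X$ is a known design, $L^*\in\mathbb R^{d_1\times d_2}$ has low rank and $S^*$ is sparse. Gu, Wang and Liu [11] apply alternating minimization to
$$\min_{U,V,S}\ \tfrac12\|Y-X(UV^\top+S)\|_F^2\quad\text{subject to}\quad\|S\|_0\le s.\tag{1.2}$$
Their main theorem asserts linear convergence to the true decomposition from a good initialization. For practical use they suggest restarting several times and keeping the run with the smallest loss.

Extending this approach to heavier corruption raises two questions. How many incoherent decompositions can tie at loss zero? If there is only one, and a good initialization is available, can it be found efficiently?

The restricted isometry assumption of [11], applied to rank-one matrices, makes $X$ injective. Multiplying (1.1) by a left inverse then removes the design, so we take $X$ to be the identity.

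Fix $r\ge1$ and $\mu\ge1$ with $\mu^2r\le\min(d_1,d_2)$, and put $D_k=d_k/(\mu^2r)$. Call a subspace $U$ *$D$-flat* if all its leverage scores $\|P_Ue_i\|_2^2$ are at most $1/D$. A matrix of rank at most $r$ is *$\mu$-incoherent* if its column space is $D_1$-flat and its row space is $D_2$-flat. This is the normalization of [11].

The strongest deterministic guarantees [6, 14, 18] replace the total budget $s$ by a budget for each row and column. Accordingly, define the *list*
$$\mathcal L(Y)=\left\{L:\begin{array}{l}\operatorname{rank}L\le r,\ L\text{ is }\mu\text{-incoherent, and }Y-L\text{ has at most}\\ \alpha d_1\text{ nonzeros per column and }\alpha d_2\text{ per row}\end{array}\right\}.\tag{1.3}$$
The *load* is $a=\alpha\mu^2r$, so the two budgets are $aD_1$ and $aD_2$.

An elementary rank inequality shows that the list has at most one member when $a<1/4$. Our results concern larger loads. Although the candidates form a continuum and their singular subspaces are unknown, the list size is bounded in terms of $r$ alone at every fixed load below $1/2$. This fails at $1/2$. The same two numbers govern computation: above $1/4$ the problem is NP-hard when the rank grows, and at $1/2$ it is NP-hard at rank one. For the total budget in (1.2), we also give an asymptotically exact bound on the number of ties.

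**Notation and Organization of This Paper**

A *line* is a row or a column. We write $\operatorname{col}M$ and $\operatorname{row}M$ for the column and row spaces of $M$, and $M_{IJ}$ for a submatrix, with a dot meaning all indices. For a subspace $U$, let $U_I=\{x_I:x\in U\}$ and $U[T]=\{x\in U:\operatorname{supp}x\subseteq T\}$. The identity matrix is $\mathrm{Id}$, and $\mathbf 1$ is an all-ones vector or matrix. Logarithms are natural.

Section 2 gives the extremal examples and discusses earlier work. Section 3 describes the algorithm. Section 4 states the theorems, Section 5 proves them, and Section 6 concludes.

## 2 Examples and Related Work

### 2.1 Examples

**Example 2.1 (Hadamard Blocks).** Let $j\ge1$ and $H=(\mathbf 1_{4\times4}-2\,\mathrm{Id}_4)^{\otimes j}$, indexed by $\mathbb Z_2^{2j}$. Each of the $4^j$ characters $\chi$ of this group satisfies $H\chi=\sigma_\chi2^j\chi$ with $\sigma_\chi=\pm1$. So every line of the sign matrix $\sigma_\chi\chi\chi^\top$ has inner product $2^j$ with the same line of $H$, and the two differ in $(4^j-2^j)/2$ places.

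Take $Y=\mathrm{Id}_r\otimes H\otimes\mathbf 1_{h\times h}$ and choose a character independently in each diagonal block. This gives $4^{jr}$ members of $\mathcal L(Y)$, with $\mu=1$ and $a=1/2-2^{-j-1}$.

**Example 2.2 (Rank One).** Let $r=\mu=1$ and $\alpha=1/2$. For any sign matrix $H$ with $n\ge1$ columns, let
$$Y=\begin{pmatrix}H&\mathbf 1&0&0&\mathbf 1\\-H&\mathbf 1&\mathbf 1&0&0\\H&0&\mathbf 1&\mathbf 1&0\\-H&0&0&\mathbf 1&\mathbf 1\end{pmatrix},$$
which has $n+4$ columns. The zero matrix is not in the list, so incoherence forces all entries of a member $L$ to have the same nonzero magnitude.

The zeros in the last four columns therefore exhaust the budgets of those columns, and $L$ agrees with all their ones. Since $L$ has rank one, all its rows equal $(v^\top,1,1,1,1)$ for a single $v\in\{\pm1\}^n$. Every column then has errors in exactly half its entries. The budgets of the rows containing $H_{i\cdot}$ and $-H_{i\cdot}$ both hold if and only if $H_{i\cdot}v=0$. Hence
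$$\mathcal L(Y)\ \text{ is in bijection with }\ \{v\in\{\pm1\}^n:Hv=0\}.\tag{2.1}$$

**Example 2.3 (One Corrupted Column).** Let $L_t$ be $\mathrm{Id}_r\otimes\mathbf 1_{h\times h}$ with its first column multiplied by $t$. For any $\mu>1$, it is $\mu$-incoherent for all $t$ near $1$. These matrices differ in only $h$ positions, so a total budget $s\ge h$ permits infinitely many decompositions.

If $s<h$, fill those positions of $Y$ with $\lfloor h/(h-s)\rfloor$ distinct values near $1$, each used at least $h-s$ times. Each of these values $t$ satisfies $\|Y-L_t\|_0\le s$.

### 2.2 Related Work

Chandrasekaran et al. [3] introduced deterministic conditions for rank-sparsity decomposition. Hsu, Kakade and Zhang [14] proved recovery by convex programming when the load is a small constant. Their transversality condition for a fixed support holds when $a<1/3$. Netrapalli et al. [18] and Cherapanamjeri et al. [6] gave nonconvex algorithms for small constant load. These results recover a single decomposition. We know of no earlier dimension-free bound on (1.3) beyond uniqueness.

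Gillis and Vavasis [9] proved NP-hardness of rank-one $\ell_0$ and $\ell_1$ approximation, and Roth and Viswanathan [19] proved it for the nearest rank-one sign matrix. Neither problem has a budget per line. Hardt et al. [13] proved conditional hardness of incoherent matrix completion. Chen [5] derived hardness of RPCA from planted clique, on instances whose load grows with the dimension. Our reduction works at loads arbitrarily close to the uniqueness threshold, with $\mu$ arbitrarily close to one.

Fomin et al. [8] solve matrix rigidity in time that is fixed-parameter in the rank together with the total number of errors. The closest algorithm to ours is the approximation scheme of Cohen-Addad et al. [7] for $\ell_0$ low-rank approximation, with running time $d^{2^{\mathrm{poly}(r/\varepsilon)}}$. We borrow its outline of solving a small submatrix by real algebraic methods and then extending the solution. Under incoherence we obtain all exact solutions, with a fixed exponent of $d$.

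Several ideas come from coding theory. Gopalan, Guruswami and Raghavendra [10] list decode tensor product codes by sampling a submatrix and extending in phases. Their alphabet is finite and their component codes are known. Kopparty et al. [16] bound lists by fixing coordinates and tracking a dimension. The threshold $1/2$ is an analogue of the theorem of Bhowmick and Lovett [2] that the list decoding radius of fixed-degree Reed–Muller codes over a fixed prime field equals their distance.

## 3 The Proposed Algorithm

Suppose $a\le1/2-\varepsilon$, with $\varepsilon\in(0,1/4]$ rational. Put $\nu=\mu^2r$. For an integer $K\ge1$, define
$$\eta=\varepsilon/3,\qquad\beta=e^{-\eta^2K/2},\qquad K_k=\min(K,D_k),\qquad q_k=K_k/D_k.\tag{3.1}$$
The algorithm takes $K=O(\varepsilon^{-2}\log(\nu/\varepsilon))$ large enough that $36K\nu\beta\le\eta$. It samples rows $I$ and columns $J$ and uses two subroutines.

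- **Complete$(F)$**, for $F\subseteq I\times J$, finds a matrix of rank at most $r$ that agrees with $Y_{IJ}$ outside $F$ and has a $(1-\eta)K_1$-flat column space and a $(1-\eta)K_2$-flat row space. It fails if there is none.
- **Decode$(Z,y)$**, for a matrix $Z$ with $t$ columns, draws $\lceil(48K\nu)^r\log(4d_1+4d_2)\rceil$ uniform $t$-tuples of equations from $Zx=y$. It solves the nonsingular subsystems and returns the solution with the smallest $\|y-Zx\|_0$, or zero if there is none.

**Algorithm 1** One Round of List Decoding

1. Include each row in $I$ with probability $q_1$ and each column in $J$ with probability $q_2$, independently. Stop if $|I|+|J|>12K\nu$.
2. For every $F\subseteq I\times J$ with $|F|\le12K^2\nu$, at most $(a+\eta)K_1$ positions per column and at most $(a+\eta)K_2$ per row, perform steps 3–7.
3. Let $M=\text{Complete}(F)$, skipping $F$ on failure. Let $A$ consist of columns of $M$ that form a basis of $\operatorname{col}M$.
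4. For every $j\le d_2$, set column $j$ of $\widehat B$ to $\text{Decode}(A,Y_{Ij})$.
5. For every $i\le d_1$, set row $i$ of $\widetilde A$ to $\text{Decode}(\widehat B^\top,Y_{i\cdot}^\top)^\top$.
6. For every $j\le d_2$, set column $j$ of $B$ to $\text{Decode}(\widetilde A,Y_{\cdot j})$.
7. Output $\widetilde AB$ if it belongs to $\mathcal L(Y)$.

The algorithm serves to match the lower bounds and is not intended for practical use. Table 1 summarizes the results.

**Table 1:** Worst case over instances of load at most a constant $a$.

| Load | List size | Finding a member |
|---|---|---|
| $a<1/4$ | $1$ | Polynomial time for small $a$ [14, 18] |
| $1/4\le a<1/2$ | Between $4^r$ and $(2r)^{O_a(r)}$ | Randomized time $e^{\widetilde O_a(\mu^2r)}\cdot\mathrm{poly}$; NP-hard if $a>1/4$ |
| $a=1/2$ | At least $2^{\Omega(d)}$, even for $r=1$ | NP-hard for $r=\mu=1$ |

## 4 Main Theory

The upper bounds on the list (1.3) need one condition.

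**Condition 4.1.** The load satisfies $\alpha\mu^2r\le1/2-\varepsilon$ for some $\varepsilon\in(0,1/4]$.

**Theorem 4.2 (List Size).**

(i) Under Condition 4.1, every real matrix $Y$ satisfies
$$|\mathcal L(Y)|\le\exp\big(C\varepsilon^{-4}\log^2(1/\varepsilon)\cdot r\log(r/\varepsilon)\big),$$
where $C$ is an absolute constant.

(ii) For every $r$ and every $\varepsilon=2^{-j-1}$ with $j\ge1$, there are arbitrarily large instances with $\mu=1$, load $1/2-\varepsilon$ and $|\mathcal L(Y)|\ge(2\varepsilon)^{-2r}$.

(iii) For every $d\ge8$ divisible by four, there is a $d\times d$ instance with $r=\mu=1$, load $1/2$ and $|\mathcal L(Y)|\ge2^{d-4}/d$.

In the computational statements, $Y$, $\alpha$ and $\mu^2$ are rational, and $N$ is the bit length of the input.

**Theorem 4.3 (Hardness).**

(i) Fix $\varepsilon>0$. It is NP-hard to decide whether $\mathcal L(Y)$ is nonempty, even for $d\times d$ instances with
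$$\alpha\mu^2r\le\tfrac14+\varepsilon,\qquad\mu^2\le1+\varepsilon,\qquad r\le d^{\varepsilon},$$
in which every member $L$ has rank $r$, condition number at most $4$, $\sigma_r(L)\ge1$ and $\|Y-L\|_{\max}\le2^{-d}$.

(ii) On these instances, no randomized polynomial-time algorithm finds the member under the promise $|\mathcal L(Y)|=1$, unless $\mathrm{NP}=\mathrm{RP}$. No (randomized) algorithm decides nonemptiness in time $2^{o(r)}\mathrm{poly}(N)$, unless the (randomized) exponential time hypothesis fails.

(iii) Deciding nonemptiness is NP-hard for $r=\mu=1$ and $\alpha=1/2$, with entries of $Y$ in $\{0,\pm1\}$.

**Theorem 4.4 (Enumeration).** Under Condition 4.1, $O_\varepsilon(r\log2r)$ rounds of Algorithm 1 output exactly $\mathcal L(Y)$ with probability at least $0.99$. The running time is $\exp\big(O_\varepsilon(\nu\log^3(2\nu))\big)\,\mathrm{poly}(N)$, where $\nu=\mu^2r$.

The last result concerns the total budget used in (1.2).

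**Proposition 4.5 (Total Budget).** Let $D=\min(D_1,D_2)$ and $1\le s<D-1$. For every $Y$, at most $D/(D-s)$ matrices $L$ of rank at most $r$ are $\mu$-incoherent and satisfy $\|Y-L\|_0\le s$.

Example 2.3 attains the integer part of this bound as $\mu\downarrow1$.

**Remark 4.6.** Theorem 4.3 limits local convergence guarantees as well as global ones. On its instances, the zero matrix and the best rank-$r$ approximation of $Y$ are within $2d\,2^{-d}$ of the two components in Frobenius norm. Suppose an iteration with polynomial bit cost per step converged from there with factor $1-1/\mathrm{poly}(d)$. It would reach accuracy $2^{-d}/4$ in polynomial time, which reveals the satisfying assignment in our reduction. So, unless $\mathrm{NP}=\mathrm{RP}$, no such guarantee extends to a fixed load above $1/4$, even with uniqueness assumed.

**Remark 4.7.** For the identity design, bounded $\mu$, condition number near $1$ and $\sigma_1$ near $4$, Condition 4.3 of [11] allows $s^*$ of order $d/r^{1/3}$. This dependence on $r$ cannot be correct. After scaling by $4/h$, Example 2.3 gives arbitrarily close decompositions of one matrix with $s^*=d/r$, and a single run cannot converge to all of them. This agrees with the known optimality of the order $1/(\mu^2r)$ for the corrupted fraction [18]. Our proofs use no result of [11].

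## 5 Proof of the Main Theory

The list bound alternates two operations. Sampling shows that members with the same errors on a small submatrix differ on few lines. Pinning then confines all their differences to one small set of lines. Each repetition halves the size of that set.

### 5.1 Preliminaries

Subspaces of a $D$-flat space are $D$-flat, and leverage scores sum to the dimension. Hence
$$\dim U[T]\le|T|/D\qquad\text{if }U\text{ is }D\text{-flat}.\tag{5.1}$$
In particular, a nonzero vector of $U$ has at least $D$ nonzeros. We also use repeatedly that a matrix of rank $t$ with at most $k$ nonzeros per column has at most $kt$ nonzero rows, since $t$ of its columns span the rest.

The following inequality is of a classical type; compare [17].

**Lemma 5.1 (Rank Inequality).** Over any field, let $E=M-M'$ with $\operatorname{col}M\subseteq U$ and $\operatorname{row}M'\subseteq V$. Then
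$$\operatorname{rank}E\le\dim(U\cap\operatorname{col}E)+\dim(V\cap\operatorname{row}E).$$

*Proof.* Write $E=AB^\top$, where $A$ and $B$ have $t=\operatorname{rank}E$ columns. Choose matrices $Q,Q'$ with kernels $U,V$. Then $(QA)(Q'B)^\top=0$, so $\operatorname{rank}QA+\operatorname{rank}Q'B\le t$. These two ranks are $t-\dim(U\cap\operatorname{col}E)$ and $t-\dim(V\cap\operatorname{row}E)$. ∎

Define the *width* of a matrix by
$$w(E)=\frac{\#\{\text{nonzero rows}\}}{D_1}+\frac{\#\{\text{nonzero columns}\}}{D_2}.$$
If $E$ is the difference of two members of $\mathcal L(Y)$, the facts above give
$$\operatorname{rank}E\le w(E)\le4a\operatorname{rank}E.\tag{5.2}$$
This proves uniqueness for $a<1/4$. Under Condition 4.1, which we assume through Section 5.4, it gives $1\le w(E)\le4r$ whenever $E\ne0$.

### 5.2 Pinning and Sampling

For a nonempty family $\mathcal F\subseteq\mathcal L(Y)$, call a line *constant* if all members agree on it. Let $R$ and $C$ be the sets of nonconstant rows and columns, and put $w(\mathcal F)=|R|/D_1+|C|/D_2$. All members agree outside $R\times C$.

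Let $\operatorname{pin}(\mathcal F)$ be the dimension of the span of the constant columns plus that of the constant rows. It is at most $2r$, and it cannot decrease on passing to a nonempty subfamily.

**Lemma 5.2 (Pinning).** Let $\mathcal G\subseteq\mathcal L(Y)$ be finite and nonempty, with $w(L-L')\le\omega$ for all $L,L'\in\mathcal G$. Then some nonempty $\mathcal G'\subseteq\mathcal G$ satisfies
$$w(\mathcal G')\le2\omega,\qquad|\mathcal G|\le2^{\operatorname{pin}(\mathcal G')-\operatorname{pin}(\mathcal G)}|\mathcal G'|.$$

*Proof.* Fix $L_0\in\mathcal G$. While there is a nonconstant line on which at least half of the current family agrees with $L_0$, discard the members that disagree there.

Each step increases $\operatorname{pin}$. To see this, suppose the line is column $j$, and that column $j$ of $L_0$ lies in the span of the previously constant columns. For every current member $L$, column $j$ of $L-L_0$ then lies in $\operatorname{col}L$. It has at most $2aD_1<D_1$ nonzeros, so it vanishes. Thus column $j$ was already constant, a contradiction. Rows are symmetric. Since each step keeps at least half the family, the size bound follows.

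In the final family $\mathcal G'$, more than half of the members differ from $L_0$ on each nonconstant line. So the average of $w(L-L_0)$ over $\mathcal G'$ is at least $w(\mathcal G')/2$. ∎

Now fix any sets $R,C$ of rows and columns, put $w=|R|/D_1+|C|/D_2$, and use (3.1) with any $K\ge1$. Sample $I_0\subseteq R$ at rate $q_1$ and $J_0\subseteq C$ at rate $q_2$, independently. Let $I=I_0\cup R^c$ and $J=J_0\cup C^c$.

For $L\in\mathcal L(Y)$ with column space $U$ and row space $V$, we make four definitions.

- The *pattern* of $L$ is $\operatorname{supp}(Y-L)\cap(I_0\times J_0)$.
- A column in $C$ is *heavy* if it has more than $(a+\eta)K_1$ nonzeros of $Y-L$ in the rows $I_0$. A row in $R$ is heavy if it has more than $(a+\eta)K_2$ in the columns $J_0$.
- $g_1(L)$ is the number of eigenvalues below $1-\eta$ of the quadratic form $x\mapsto\|x_{I_0}\|^2/q_1$ on $U[R]$. Define $g_2(L)$ in the same way from $J_0$, $q_2$ and $V[C]$.
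- The *defect* of $L$ is
$$\Delta(L)=g_1(L)+g_2(L)+\#\{\text{heavy lines in }I_0\text{ or }J_0\}+\frac{\#\{\text{heavy rows}\}}{D_1}+\frac{\#\{\text{heavy columns}\}}{D_2}.$$

Call the sample *good for $L$* if $\Delta(L)\le18Kw\beta$, if $|I_0|+|J_0|\le6Kw$, and if the pattern has at most $6K^2w$ positions.

**Lemma 5.3 (Sampling).** For each $L\in\mathcal L(Y)$, the sample is good with probability at least $1/2$. Moreover, for every sample and every $T\subseteq I_0$,
$$\dim\{x\in U:x_{I\setminus T}=0\}\le g_1(L)+\frac{|T|}{(1-\eta)K_1},\tag{5.3}$$
and symmetrically for $V$.

*Proof.* We use the matrix Chernoff estimate of Tropp [20, Lemmas 3.4 and 5.8]: independent random matrices with $0\preceq Z_i\preceq\mathrm{Id}$ satisfy
$$\mathbb E\operatorname{tr}\exp\Big(-\eta\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big((e^{-\eta}-1)\sum_i\mathbb EZ_i\Big).$$

If $q_1=1$, then $g_1=0$ and no column is heavy. Otherwise $K_1=K$. For $i\in R$, put $p_i=P_{U[R]}e_i$, and let $Z_i=D_1p_ip_i^\top$ if $i\in I_0$ and $Z_i=0$ otherwise. On $U[R]$ we have $\sum_i\mathbb EZ_i=K\,\mathrm{Id}$, and $g_1$ counts the eigenvalues of $\sum_iZ_i$ below $(1-\eta)K$. Hence, by (5.1),
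$$\mathbb Eg_1\le e^{K(\eta-\eta^2+e^{-\eta}-1)}\dim U[R]\le\beta|R|/D_1.$$

The number of sampled errors in a column is binomial with mean at most $aK$. By Bernstein's inequality, the column is heavy with probability at most $\beta$. This event is independent of $J_0$.

Together with the symmetric bounds, these estimates give $\mathbb E\Delta(L)\le(K+2)w\beta\le3Kw\beta$. Also $\mathbb E(|I_0|+|J_0|)\le Kw$, and the expected size of the pattern is at most $q_1q_2|R|aD_2\le K^2w$. By Markov's inequality, each of the three requirements fails with probability at most $1/6$.

The space in (5.3) lies in $U[R]$. Let $W$ be its intersection with the span of the eigenvectors whose eigenvalues are at least $1-\eta$. This loses at most $g_1$ dimensions. Taking the trace of the quadratic form over $W$ gives
$$(1-\eta)\dim W\le q_1^{-1}\sum_{i\in T}\|P_We_i\|^2\le|T|/K_1.\qquad∎$$

The right side of (5.3) also bounds $\dim U_I[T]$. The case $T=\emptyset$ says that restriction to $I$ has a kernel of dimension at most $g_1(L)$ on $U$.

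**Lemma 5.4 (Comparison).** Suppose $L,L'\in\mathcal L(Y)$ agree outside $R\times C$ and have the same pattern. Then $w(L-L')\le6\Delta/\varepsilon^3$, where $\Delta=\Delta(L)+\Delta(L')$.

*Proof.* Let $E=L-L'$. Let $U,V$ be the column and row spaces of $L$, and $U',V'$ those of $L'$. Note that
$$\lambda:=\frac{2(a+\eta)}{1-\eta}\le\frac{1-4\eta}{1-\eta}\le1-\varepsilon.\tag{5.4}$$

*Step 1: the sampled submatrix.* The matrix $E_{IJ}$ is supported on the common pattern. Let $t_1$ be its rank. Its columns that are not heavy for $L$ are jointly supported on at most $(a+\eta)K_1t_1$ rows of $I_0$. By (5.3), their span meets $U_I$ in dimension at most $g_1(L)+\lambda t_1/2$. Each heavy column in $J_0$ adds at most one dimension, so
$$\dim(U_I\cap\operatorname{col}E_{IJ})\le\Delta(L)+\lambda t_1/2.$$
Similarly, $\dim(V'_J\cap\operatorname{row}E_{IJ})\le\Delta(L')+\lambda t_1/2$. Lemma 5.1 gives $t_1\le\Delta+\lambda t_1$, so $t_1\le\Delta/\varepsilon$.

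*Step 2: most columns.* Let $J^*$ consist of all columns that are heavy for neither matrix. It omits at most $\Delta D_2$ columns. Let $t_2=\operatorname{rank}E_{IJ^*}$.

Restriction to $J$ loses at most $g_2(L')$ dimensions on $V'$. So $\operatorname{col}L'_{IJ}$ has codimension at most $g_2(L')$ in $\operatorname{col}L'_{I\cdot}=U'_I$. It is also contained in $U_I+\operatorname{col}E_{IJ}$. Therefore $U_I$ has codimension at most $t_1+g_2(L')$ in $U_I+U'_I$.

The columns of $E_{IJ^*}$ lie in this sum. Each has at most $2(a+\eta)K_1$ nonzeros, all in $I_0$. By (5.3),
$$t_2\le t_1+g_2(L')+\dim(U_I\cap\operatorname{col}E_{IJ^*})\le t_1+\Delta+\lambda t_2.$$
Thus $t_2\le2\Delta/\varepsilon^2$.

*Step 3: all rows.* Let $t_3=\operatorname{rank}E_{\cdot J^*}$. The space $\operatorname{row}L'_{IJ^*}$ has codimension at most $g_1(L')$ in $V'_{J^*}$, and it lies in $V_{J^*}+\operatorname{row}E_{IJ^*}$. So $V_{J^*}$ has codimension at most $t_2+\Delta$ in $V_{J^*}+V'_{J^*}$.

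The rows of $E_{\cdot J^*}$ lie in this sum and are supported on a set $T$ of at most $2aD_2t_3$ columns. By (5.1),
$$\dim V_{J^*}[T]\le\dim V[T\cup(J^*)^c]\le2at_3+\Delta.$$
Hence $t_3\le t_2+2\Delta+2at_3$, which gives $t_3\le2\Delta/\varepsilon^3$.

It follows that $E$ has at most $(2at_3+\Delta)D_2\le3\Delta D_2/\varepsilon^3$ nonzero columns. The transposed argument bounds its nonzero rows. ∎

### 5.3 Proof of Theorem 4.2

For (i), choose $K=O(\varepsilon^{-2}\log(1/\varepsilon))$ with $864K\beta\le\varepsilon^3$. It suffices to bound every finite nonempty $\mathcal F\subseteq\mathcal L(Y)$. By (5.2), Lemma 5.2 applies to $\mathcal F$ with $\omega=4r$ and gives a subfamily $\mathcal F_0$ of width at most $8r$.

Suppose $\mathcal F_\ell$ has at least two members. Its width $w_\ell$ is then at least $1$. Sample from its nonconstant rows and columns. By Lemma 5.3, some sample is good for at least half of its members. These members have at most $(37K^2w_\ell^2)^{6K^2w_\ell}$ different patterns. Let $\mathcal G$ be a largest class of them with a common pattern. By Lemma 5.4, all $L,L'\in\mathcal G$ satisfy
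$$w(L-L')\le216K\beta w_\ell/\varepsilon^3\le w_\ell/4.$$
Lemma 5.2 now gives $\mathcal F_{\ell+1}\subseteq\mathcal G$ of width at most $w_\ell/2$.

The process ends with a single matrix, and $\sum_\ell w_\ell\le16r$. Since $\operatorname{pin}$ never decreases and is at most $2r$, all applications of Lemma 5.2 together lose a factor of at most $2^{2r}$. Summing over the sampling stages,
$$\log|\mathcal F|\le2r\log2+\sum_\ell\Big(\log2+6K^2w_\ell\log(37K^2w_\ell^2)\Big)=O\big(K^2r\log(Kr)\big).$$
This proves (i).

Part (ii) is Example 2.1. For (iii), use Example 2.2 with the all-ones matrix $H$ of size $(d/4)\times(d-4)$. By (2.1), the list has $\binom{d-4}{(d-4)/2}\ge2^{d-4}/d$ members. ∎

### 5.4 Proof of Theorem 4.4

*The subroutine Complete.* If two matrices satisfy its requirements for a set $F$ from step 2, their difference $E$ is supported on $F$. Lemma 5.1, (5.1) and (5.4) give $\operatorname{rank}E\le\lambda\operatorname{rank}E$. So there is at most one solution.

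Let $e_t(M)$ be the sum of the squared $t\times t$ minors of $M$, with $e_0=1$. Then $M$ has rank $t$ exactly when $e_t(M)>0$ and $e_{t+1}(M)=0$. In that case, by the Cauchy–Binet formula, the leverage score of a line is the fraction of $e_t(M)$ contributed by minors that use the line. For each $t\le r$, the requirements are thus $O(K\nu)$ polynomial sign conditions of degree at most $2r+2$ in $|F|$ unknowns.

A system of $p$ rational polynomial sign conditions of degree at most $k$ in $f$ unknowns can be decided, and a real algebraic solution computed, in time $(pk)^{O(f+1)}$ times a polynomial in the coefficient length [1, Chapter 13]. So Complete takes time $\exp(O(K^2\nu\log(K\nu)))\,\mathrm{poly}(N)$.

Its output $M$ is rational. Indeed, a Galois conjugate of $M$ agrees with $M$ outside $F$ and has the same rank on every submatrix. It therefore satisfies the same dimension bounds (5.1). The uniqueness argument used only these bounds and Lemma 5.1, so the conjugate equals $M$.

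*The subroutine Decode.* Let $Z^*$ have $n$ rows, full column rank $t\le r$ and a $D$-flat column space. Suppose that $Z=Z^*$ and $y=Z^*x$ outside a set $T$ of fewer than $D/2$ rows. Then $x$ violates at most $|T|$ equations of $Zx=y$. Any other vector violates at least $D-|T|>|T|$ of them, by (5.1).

Given fewer than $t$ independent rows of $Z^*$, choose a nonzero vector $x'$ orthogonal to them. More than $D/2$ rows outside $T$ are not orthogonal to $x'$, and each of them extends the independent set. Hence a uniform $t$-tuple yields $x$ with probability at least $(D/2n)^t$. If $D/2n\ge1/(48K\nu)$, Decode returns $x$ except with probability at most $1/(4d_1+4d_2)$.

*One round.* Fix $L\in\mathcal L(Y)$. Apply Lemma 5.3 with $R,C$ consisting of all rows and columns, so that $w=2\nu$. With probability at least $1/2$ the sample is good, and then $\Delta(L)\le\eta<1$. In that case $g_1=g_2=0$, no sampled line is heavy, and at most $\eta D_2$ columns are heavy. The pattern of $L$ is therefore among the sets $F$ in step 2.

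Since $g_1=g_2=0$, the submatrix $L_{IJ}$ has the same rank as $L$, and its column space is $U_I$. Every $x\in U$ satisfies
$$x_i^2\le\frac{\|x\|^2}{D_1}\le\frac{\|x_I\|^2}{(1-\eta)K_1},$$
so $U_I$ is $(1-\eta)K_1$-flat. Rows are symmetric. Thus Complete returns $L_{IJ}$.

Write $L=A^*B^*$, where $A^*$ consists of the columns of $L$ selected in step 3. The analysis of Decode applies three times, each time with $D/2n\ge1/(48K\nu)$.

- In step 4, take $D=(1-\eta)K_1$. Each column that is not heavy has $|T|\le(a+\eta)K_1<D/2$. So $\widehat B=B^*$ outside at most $\eta D_2$ columns.
- In step 5, take $D=D_2$ and $|T|\le(a+\eta)D_2<D/2$. This gives $\widetilde A=A^*$.
- In step 6, take $D=D_1$ and $|T|\le aD_1<D/2$. This gives $B=B^*$.

These calls all succeed with probability at least $1/2$, so one round outputs $L$ with probability at least $1/4$. Step 7 excludes false outputs. Theorem 4.2(i) and a union bound give the stated number of rounds. Each round tries $\exp(O(K^2\nu\log(K\nu)))$ sets $F$, which gives the running time. ∎

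### 5.5 Proof of Theorem 4.3

The reduction uses diagonal blocks that each admit two repairs. Appended columns then make the rank constraint enforce a linear system on the choices.

*The source problem.* Given a 3-CNF formula, replace each clause by the equation $\ell_1+\ell_2+\ell_3=1+b+2b'$, where the $\ell_k$ are its literals and $b,b'$ are new binary variables. This gives a system $\Gamma z=c$ in $n$ variables whose solutions in $\{0,1\}^n$ correspond bijectively to satisfying assignments. Here $n$ is linear in the number of variables and clauses, and the system has a real solution.

*Construction.* Fix a perfect square $m\ge\max(16,6/\varepsilon)$. Put
$$r=mn+\dim\ker\Gamma,\qquad h=r^{\lceil1/\varepsilon\rceil},\qquad d=4hn(m+2),\qquad\theta=1+2^{-d}.$$
Let $D=4h/(1+3/m)$, so that $D>3h$. Set $\alpha=h/d$ and $\mu^2=d/(Dr)$. Each line may then contain $h$ errors, and $D_1=D_2=D$. The load is $(1+3/m)/4$. Since $mn\le r\le(m+1)n$, we have $1\le\mu^2\le1+6/m$. Also $r\le d^\varepsilon$.

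The basic block is $G\otimes\mathbf 1_{h\times h}$, where
$$G=\begin{pmatrix}1&1&\theta^{-1}&1\\1&1&1&\theta^{-1}\\\theta&1&1&1\\1&\theta&1&1\end{pmatrix}.$$
For $z\in\{0,1\}$, the rank-one matrix $G_z=(1,1,\theta^z,\theta^z)^\top(1,1,\theta^{-z},\theta^{-z})$ differs from $G$ in exactly one position of each line, by at most $2^{-d}$.

Use $mn$ diagonal blocks, indexed by $(i,k)\in[n]\times[m]$. Define
$$\mathcal X=\{(x,y)\in\mathbb R^n\times\mathbb R^n:\ x_1=\dots=x_n,\ \ \Gamma(y-x)=(\theta-1)x_1c\},$$
which has dimension $1+\dim\ker\Gamma$. Let $\Phi$ send $(x,y)$ to the vector that equals $(x_i\mathbf 1_{2h},\,y_i\mathbf 1_{2h})$ on every block $(i,k)$. Let $\Psi=\mathrm{Id}_{2n}\otimes\mathbf 1_{4h}$ and $W=m^{-1/2}\Phi P_{\mathcal X}\Psi^\top$. The instance is the rational $d\times d$ matrix
$$Y=\begin{pmatrix}\mathrm{Id}_{mn}\otimes G\otimes\mathbf 1_{h\times h}&W\\0&0\end{pmatrix}.$$
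It can be computed in polynomial time. For $z\in\{0,1\}^{n\times m}$, let $L(z)$ be obtained from $Y$ by replacing $G$ with $G_{z_{ik}}$ in block $(i,k)$.

**Lemma 5.5 (Two Repairs).** Every member of $\mathcal L(Y)$ equals some $L(z)$.

*Proof.* Let $L$ be a member with column space $U$, and fix a block. Let $M$ consist of the $4h$ columns of $L$ through this block. Let $M'$ have ones on the rows of the block and zeros elsewhere. The matrix $E=M-M'$ has at most $2h$ nonzeros per line, and at most $h$ in each row outside the block. We show that either $E=0$, or $M$ equals $G_1\otimes\mathbf 1_{h\times h}$ on the block and zero elsewhere.

Suppose $t=\operatorname{rank}E>0$. By (5.1), $\dim(U\cap\operatorname{col}E)\le2ht/D<2t/3$. Lemma 5.1 with $V=\operatorname{span}(\mathbf 1)$ then forces $t\le2$ and $\mathbf 1\in\operatorname{row}E$.

Each row of $E$ has at most $2h$ nonzeros. So $t=2$, and two spanning rows are multiples of the indicators of complementary sets $B_1,B_2$ of size $2h$. Every row of $E$ is a multiple of one of these indicators. In particular, the rows outside the block vanish.

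Each row of the block in $Y$ has $h$ *exceptional* positions, holding a value $\xi\in\{\theta,\theta^{-1}\}$. If the corresponding row of $E$ is nonzero, it has $2h$ nonzeros. Its support is then the disjoint union of the exceptional positions and $h$ errors of $L$. That row of $M$ thus equals $\xi$ on the set $B_1$ or $B_2$ containing its exceptional positions, and equals $1$ on the other set.

The matrix $M$ is supported on $4h<2D$ rows, so it has rank one by (5.1). The ratio of its value on $B_1$ to its value on $B_2$ is therefore the same in every row of the block. This ratio is not $1$, so no row of $E$ in the block vanishes.

Name the sets so that $B_1$ contains the first $h$ columns. The third row of $G$ shows that the ratio is $\theta$. Since $\theta\ne\theta^{-1}$, the fourth row forces the next $h$ columns into $B_1$ as well. Hence the block of $M$ is $G_1\otimes\mathbf 1_{h\times h}$.

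In both cases, every row of the block spends its whole budget inside the block. So $L$ agrees with $Y$ on $W$. Finally, each bottom row of $L$ has at most $h<D$ nonzeros and vanishes by (5.1). ∎

*The rank constraint.* Let $U(z)$ be the span of the first $4hmn$ columns of $L(z)$, ignoring the zero bottom rows. It has dimension $mn$, and $\operatorname{col}L(z)=U(z)+\Phi\mathcal X$. So $\operatorname{rank}L(z)\le r$ if and only if $U(z)\cap\Phi\mathcal X\ne\{0\}$.

A nonzero vector $\Phi(x,y)$ in this intersection satisfies $y_i=\theta^{z_{ik}}x_1$ for all $i,k$. Hence $x_1\ne0$, the value $z_{ik}=z_i$ does not depend on $k$, and $\Gamma z=c$. Conversely, for such a $z$ the intersection is spanned by $\Phi v^*$, where $v^*=(\mathbf 1,(\theta^{z_i})_i)$, and the rank is exactly $r$.

*Incoherence.* Fix such a solution $z$. Let $\mathcal U=\{(x,y):y_i=\theta^{z_i}x_i\text{ for all }i\}$. Then $\Phi\mathcal U\subseteq U(z)$ and $\Phi(\mathcal U^\perp)\perp U(z)$. So $\operatorname{col}L(z)$ lies in the orthogonal sum $U(z)\oplus\Phi(\mathcal U^\perp)$.

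The leverage scores of $U(z)$ are at most $\theta^2/(2h(1+\theta^2))\le\theta/(4h)$. Those of $\operatorname{col}\Phi$ equal $1/(2hm)$. Their sum is at most $(1+3/m)/(4h)=1/D$.

The row space of $L(z)$ lies in the sum of the row spaces of the blocks and of $\operatorname{col}\Psi$. These have disjoint supports, so its leverage scores are at most $\theta/(4h)\le1/D$.

Thus $L(z)\in\mathcal L(Y)$. The list is therefore in bijection with the satisfying assignments.

*Conditioning.* Let $\Pi_1,\Pi_2$ be the projectors onto $U(z)$ and $\Phi\mathcal X$. Each repaired block has squared singular value in $[16h^2,17h^2]$, and $WW^\top=8h^2\Pi_2$. Hence
$$8h^2(\Pi_1+\Pi_2)\preceq L(z)L(z)^\top\preceq25h^2\,\mathrm{Id}.$$

Let $v=(x,y)\in\mathcal X$ be orthogonal to $v^*$, and write $v-x_1v^*=(0,y')$. Then $\|y'\|\ge\|v\|$, and
$$\operatorname{dist}(v,\mathcal U)^2\ge\frac{\|y'\|^2}{1+\theta^2}\ge\frac7{16}\|v\|^2.$$
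The map $\Phi$ is a multiple of an isometry, and $\Phi(\mathcal U^\perp)\perp U(z)$. So every nonzero principal angle between $U(z)$ and $\Phi\mathcal X$ has cosine at most $3/4$. The nonzero eigenvalues of $\Pi_1+\Pi_2$ are then at least $1/4$. The nonzero singular values of $L(z)$ therefore lie in $[\sqrt2h,5h]$. This proves (i).

*Part (ii).* The reduction preserves the number of solutions, and a member of the list reveals its assignment. By Valiant and Vazirani [21], finding the assignment of a uniquely satisfiable 3-CNF formula in randomized polynomial time implies $\mathrm{NP}=\mathrm{RP}$. This gives the first claim.

By the sparsification lemma [15], the exponential time hypothesis excludes 3-SAT algorithms that are subexponential in the number of variables plus clauses, and likewise in the randomized case. Since $r=O_\varepsilon(n)$ and $N=\mathrm{poly}(n)$, the second claim follows.

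*Part (iii).* Given four-element subsets of $[n_0]$, it is NP-hard to decide whether some $v\in\{\pm1\}^{n_0}$ sums to zero on each of them. This is 2-2 set splitting [12]; see also [4].

Let $H$ have $2n_0$ columns, one all-ones row, and for each given set a row equal to $-1$ on the set and $1$ elsewhere. A sign vector in $\ker H$ sums to zero on each set. Conversely, a splitting vector $v$ gives $(v,-v)\in\ker H$. Now apply (2.1). ∎

### 5.6 Proof of Proposition 4.5

Let $E$ be the difference of two distinct solutions, with $x$ nonzero rows and $y$ nonzero columns. Then $\|E\|_0\le2s<2D-2$, and Lemma 5.1 gives
$$\operatorname{rank}E\le\lfloor x/D\rfloor+\lfloor y/D\rfloor\le2.$$
If the rank were two, then $x,y\ge D$ and the bipartite support graph would have at most two components. It would then have at least $2D-2$ edges, which is impossible. So the rank is one, $xy<2D$ and $\max(x,y)\ge D$. Thus $E$ is supported on a single line and has at least $D>2$ nonzeros.

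Fix a solution $L_0$. If $L-L_0$ and $L'-L_0$ were nonzero and supported on different lines, then $L-L'$ would have at least two nonzeros on each of those lines, which is impossible. So all solutions agree outside one line, say column $j$.

Column $j$ of each solution lies in the span of its other columns, since otherwise its row space would contain $e_j$. All solutions therefore share a column space $U$.

Let $Q$ be an orthonormal basis matrix of $U$. Draw a set $B$ of $\dim U$ rows with probability $\det(Q_{B\cdot})^2$. By the Cauchy–Binet formula, $\Pr(i\in B)=\|P_Ue_i\|^2\le1/D$. Hence each solution agrees with $Y$ on $B\times\{j\}$ with probability at least $1-s/D$. A vector of $U$ is determined by its entries in $B$, so these events are disjoint for distinct solutions. There are at most $D/(D-s)$ of them. ∎

## 6 Conclusions

In the noiseless model with a budget per line, the incoherent decompositions of a matrix form a list of dimension-free size at every fixed load below $1/2$, twice the uniqueness threshold. This fails at $1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time recovery cannot extend to a fixed load above $1/4$, even with uniqueness, good conditioning and an accurate initialization.

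Two gaps remain. At fixed load in $[1/4,1/2)$, the logarithm of the largest list lies between $\Omega(r)$ and $O(r\log r)$. Also, the exponent in Theorem 4.4 depends on $\mu$, although the list bound does not.
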